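# Endogeneity Corrections with Nonlinear Transformations under Weak Identification: Minimax Rates and Robust Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based endogeneity corrections lose identification when the first stage is linear and its error is normal. We determine what can be learned near this point in probit, logit, and linear models. Let $\mu$ be the sample size times the squared distance to non-identification. The minimax rate for the coefficient of the endogenous regressor is $\min\{1,\sqrt{\mu+K}/\mu\}$, where $K$ is an effective number of instruments created by the estimated ranks. In the linear model $K=\ln\ln n+O(1)$, while in binary outcome models it ranges between a constant and this value. A split-sample confidence set attains the rate without knowledge of $\mu$ or $K$ and is uniformly valid whether or not the model is identified. The conventional estimator can be inconsistent where consistent estimation is possible, and rejecting normality is not sufficient for the effect to be estimable.

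**Keywords:** Control function, Gaussian copula, weak identification, minimax rate

## 1 Introduction

Endogeneity corrections that need no external instrument are widely used in marketing, management, and economics. Many descend from the Gaussian copula method of Park and Gupta (2012) and add the normal scores of the endogenous regressor, or of its first-stage residual, to the regression. Breitung et al. (2024) derive the limiting distribution of this estimator in the linear model. Qian et al. (2025) give a guide for practitioners.

Our point of departure is Mayer and Wied (2024), who develop the correction for binary outcomes. They show that either a non-normal first-stage error or a nonlinear first stage identifies the parameters, the second channel going back to Dong (2010) and Escanciano et al. (2016). Their theory concerns a fixed, identified distribution. In their simulations without identification, the corrected estimator is centred near the uncorrected one and the $t$-test can over-reject.

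This leaves open how much non-normality or nonlinearity is enough, and what to report when one cannot be sure. Becker et al. (2022) and Eckert and Hohberger (2023) study the first question by simulation, and Liengaard et al. (2025) link the finite-sample bias to the estimation of the distribution function. Breitung et al. (2024, Remark 2) write the estimator as an IV estimator with one generated instrument and suggest adapting a weak-instrument pretest. We know of no lower bound and no uniformly valid confidence set for these models.

We answer both questions. The strength of identification is a single number $\mu$, which adds the nonlinearity of the first stage to the squared Wasserstein distance between its error and the normal family. If the control function were observed, the rate $\mu^{-1/2}$ would be attainable. When it is not, the best rate is $\sqrt{\mu+K}/\mu$, with $K$ at most $\ln\ln n+O(1)$. We attain this rate by computing the control function twice, on separate parts of the sample, and using one version as an instrument for the other. The resulting confidence set uses $\chi^2$ critical values and needs no bootstrap, density estimate, or pretest.

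The correction thus behaves like an IV regression with $K$ instruments. For linear IV models with $K$ observed instruments, Chao and Swanson (2005) and Mikusheva and Sun (2022) show that $\mu/\sqrt K\to\infty$ is the boundary for consistency. Here there are no instruments to count, and $K$ comes from the tails of the normal scores. The iterated logarithm itself is familiar from tests of normality (de Wet and Venter, 1972; del Barrio et al., 2005; Berthet and Fort, 2020). Our procedure borrows test inversion from Anderson and Rubin (1949) and Stock and Wright (2000), and sample splitting from Angrist and Krueger (1995) and Dufour and Jasiak (2001).

The main difficulty is that the estimation error of the control function can be larger than the identifying variation. Expansions of residual ranks at a fixed distribution, such as those of Zhao et al. (2020), do not cover this case. We use uniform moment bounds and a projection argument in the manner of Hájek (1968). The lower bound uses random signs, as in Ingster and Suslina (2003), to spread the non-normality over many scales in the tail.

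Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Model, Identification, and Estimator

Let $Z$ be a $k\times1$ vector of exogenous regressors that contains a constant, and let $D$ be a scalar endogenous regressor. As in Mayer and Wied (2024),
$$
T=\alpha_0'Z+\beta_0D+\rho_0\eta,\qquad D=\pi(Z)+V,\qquad \eta=\Phi^{-1}(G(V)), \tag{1}
$$
where the cdf $G$ of $V$ is unknown. The outcome is
$$
Y=1\{T+E\ge0\}\qquad\text{or}\qquad Y=T+E. \tag{2}
$$
In the binary case the cdf $F$ of $E$ is the standard normal cdf $\Phi$ or the logistic cdf $\Lambda$, and we put $\sigma=1$. In the linear case $E$ has mean zero, variance $\sigma^2$, and an unknown distribution.

The first stage is $\pi(z)=\pi_0+\delta_0'Q(z)$ for a known $l\times1$ vector $Q$ of possibly nonlinear functions. The setting of Park and Gupta (2012) has $l=0$. Write $X=(Z',D)'$, $W=(X',\eta)'$, and $\theta=(\alpha',\beta,\rho)'$, so that $T=W'\theta_0$.

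In the binary case, with $f=F'$, the score and information of the index are
$$
\psi(y,t)=\frac{(y-F(t))f(t)}{F(t)(1-F(t))},\qquad \omega(t)=\frac{f(t)^2}{F(t)(1-F(t))}.
$$
In the linear case, $\psi(y,t)=y-t$ and $\omega=1$. Fix a constant $M$.

**Assumption 1.** (i) $Z$, $V$, and $E$ are independent. (ii) $|Z|$, $|Q(Z)|$, and $|\pi(Z)|$ are at most $M$, and the eigenvalues of $\mathsf E[ZZ']$ and $\mathsf{var}[Q(Z)]$ are at least $1/M$. (iii) $\theta_0\in\Theta=\{\theta:|\theta|\le M\}$. (iv) $\mathsf E[V]=0$, $\mathsf E[V^4]\le M$, and $G$ has an absolutely continuous density $g$ with $\int (g')^2/g\le M$. (v) In the linear case, $\sigma^2\ge1/M$ and $\mathsf E[E^4]\le M$.

**Assumption 2.** For all $v\in\mathbb R^{k+2}$,
$$
\text{(i) } \mathsf E[(v'W)^4]\le \frac{Mn}{(\ln n)^2}\big(\mathsf E[(v'W)^2]\big)^2,\qquad \text{(ii) } \mathsf E[\omega(T)(v'W)^2]\ge \frac1M\mathsf E[(v'W)^2].
$$

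Let $\mathcal P_n$ be the set of data-generating processes that satisfy both assumptions. Neither assumption requires identification. Assumption 2(i) rules out identifying variation confined to events of probability about $1/n$. Assumption 2(ii), which is void in the linear case, rules out variation confined to regions where $Y$ is nearly deterministic. Since norms on a finite-dimensional space are equivalent, every fixed process satisfying Assumption 1, identified or not, also satisfies Assumption 2 for some $M$.

We measure identification by the *concentration parameter*
$$
\mu=n\min_{a,c}\mathsf E[(D-a'Z-c\eta)^2]
=n\Big\{\min_a\mathsf E[(\pi(Z)-a'Z)^2]+\min_{c\ge0}d_2^2\big(G,\mathcal N(0,c^2)\big)\Big\}, \tag{3}
$$
where $d_2$ is the quadratic Wasserstein distance. The second equality holds because $Z$ and $V$ are independent and the monotone coupling of $V$ and $c\eta$ is optimal. The two terms quantify the two identification conditions of Mayer and Wied (2024).

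A second quantity measures the noise in the normal scores. Put $x_n=\Phi^{-1}(1-1/n)$ and
$$
\upsilon_n(x)=\frac{\Phi(x)(1-\Phi(x))}{\phi(x)^2}1\{|x|\le x_n\},\qquad K=1+\mathsf E[\omega(T)\upsilon_n(\eta)],\qquad L=1+\mathsf E[\upsilon_n(\eta)]. \tag{4}
$$
We call $K$ the *effective number of instruments*. By Mills' ratio, $1\le K\le L=\ln\ln n+O(1)$. In the linear model $K=L$. In binary models $K$ is bounded if $|T|$ grows at least linearly in $|\eta|$, and it diverges if the choice probabilities stay away from 0 and 1 ever further into the tails. Define
$$
r(\mu,K)=\min\Big\{1,\frac{\sqrt{\mu+K}}{\mu}\Big\},\qquad r(0,K)=1 .
$$

To construct the estimator, split an IID sample into a main part $\{1,\dots,n\}$ and a hold-out part $\mathcal H$ of size $n_0\in[n/M,n]$. Let $\check\delta$ be the OLS slope of $D$ on $(1,Q(Z)')$ in $\mathcal H$, and let $\mathsf{Wald}(\delta)$ be the textbook Wald statistic for $\delta_0=\delta$ in that regression, with $\mathsf{Wald}=0$ if $l=0$. With $V_i(\delta)=D_i-\delta'Q(Z_i)$, define for $i\le n$
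$$
\hat\eta_i(\delta)=\Phi^{-1}\Big(\frac{\#\{j\le n:V_j(\delta)\le V_i(\delta)\}}{n+1}\Big),\qquad
\check\eta_i=\Phi^{-1}\Big(\frac{1+\#\{j\in\mathcal H:V_j(\check\delta)\le V_i(\check\delta)\}}{n_0+2}\Big).
$$
The first is the usual control function, and the second is its instrument. Let $\hat W_i(\delta)=(X_i',\hat\eta_i(\delta))'$, $\check W_i=(X_i',\check\eta_i)'$, $\hat\omega_i=\omega(\hat W_i(\delta)'\theta)$, and
$$
S(\theta,\delta)=\sum_{i=1}^n\check W_i\,\psi(Y_i,\hat W_i(\delta)'\theta),\qquad
\Omega(\theta,\delta)=\sum_{i=1}^n\check W_i\check W_i'\,(\hat\sigma^2\hat\omega_i+\rho^2\hat\omega_i^2)+\frac1LI .
$$
Here $\hat\sigma=1$ in the binary case, and $\hat\sigma^2$ is the mean squared residual from regressing $Y_i$ on $\check W_i$ in the linear case. The term $\rho^2\hat\omega_i^2$ is a closed-form bound on the variance due to estimating $G$. Our criterion is
$$
\mathsf{AR}(\theta)=\inf_\delta\big\{S(\theta,\delta)'\Omega(\theta,\delta)^{-1}S(\theta,\delta)+\mathsf{Wald}(\delta)\big\}. \tag{5}
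$$
The estimator $\tilde\theta_n$ is any measurable choice in $\Theta$ with $\mathsf{AR}(\tilde\theta_n)\le\inf_\Theta\mathsf{AR}+1$. The confidence set $\mathcal C_n$ contains all $\theta\in\Theta$ for which $\mathsf{AR}(\theta)$ does not exceed the $1-\tau$ quantile of $\chi^2_{k+2+l}$. Projection gives a confidence set for $\beta_0$.

## 3 Asymptotic Theory and Inference

### 3.1 Inference

The confidence set is valid at every strength of identification, including $\mu=0$.

**Proposition 1.** $\displaystyle\liminf_{n\to\infty}\inf_{P\in\mathcal P_n}P(\theta_0\in\mathcal C_n)\ge1-\tau.$

### 3.2 Rate of convergence

Both the estimator and the confidence set adapt to $\mu=\mu(P)$ and $K=K(P)$.

**Proposition 2.**
$$
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P\Big(\sup_{\theta\in\mathcal C_n\cup\{\tilde\theta_n\}}|\theta-\theta_0|>C\,r(\mu,K)\Big)=0 .
$$

No procedure improves on this rate. Let $\mathcal P_n(\mu_n,K_n)$ be the subset of $\mathcal P_n$ on which $\mu\ge\mu_n$ and $K\le K_n$.

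**Proposition 3.** Consider the probit, logit, or linear model, and let $M$ be large enough. There are constants $c,k_0>0$ such that the following holds for all large $n$, all $0<\mu_n\le cn$, and all $k_0\le K_n\le L$, where $K_n=L$ in the linear model.

(a) For every estimator $\bar\beta$ based on the $n+n_0$ observations, some $P\in\mathcal P_n(\mu_n,K_n)$ has $P(|\bar\beta-\beta_0|\ge c\,r(\mu_n,K_n))\ge0.45$.

(b) For every confidence set for $\beta_0$ with coverage at least $1-\tau$ on $\mathcal P_n(\mu_n,K_n)$, there is a $P$ in this class under which its diameter is at least $c\,r(\mu_n,K_n)$ with probability at least $0.9-2\tau$.

Since $r$ decreases in $\mu$ and increases in $K$, Propositions 2 and 3 give our main result: **the minimax rate over $\mathcal P_n(\mu_n,K_n)$ is $r(\mu_n,K_n)$, both for estimation and for the diameter of confidence sets.** In particular, $\beta_0$ is uniformly consistently estimable over $\{P\in\mathcal P_n:\mu\ge\mu_n\}$ if and only if
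$$
\mu_n/\sqrt{\ln\ln n}\to\infty .
$$
With a linear first stage, the Wasserstein distance to normality must therefore be of larger order than $n^{-1/2}(\ln\ln n)^{1/4}$.

**Remark 1.** If $\eta$ were observed, the proof of Proposition 2 with all rank errors set to zero would give the rate $\min\{1,\mu^{-1/2}\}$. Ignorance of $G$ thus costs only a constant factor when $K=O(1+\mu)$. This covers binary models in which $\beta_0$ and $\rho_0$ have the same sign and $\rho_0$ is bounded away from zero.

**Remark 2.** Propositions 1 and 2 use the bound on the Fisher information of $G$ only to handle the estimated first stage. For $l=0$, continuity of $G$ can replace it.

### 3.3 The conventional estimator

Let $\theta_n$, with component $\beta_n$, be the usual estimator based on $n$ observations. It is the probit, logit, or OLS fit of $Y_i$ on $\hat W_i(\delta_n)$, where $\delta_n$ is the in-sample OLS slope. Let $\mathsf{RSS}_n$ be the residual sum of squares from regressing $\hat\eta_i(\delta_n)$ on $X_i$. Put $\nu=\mu/\min_a\mathsf E[(D-a'Z)^2]$, which is of the same order as $\mu$.

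**Proposition 4.** Along any sequence $P_n\in\mathcal P_n$:

(a) $\mathsf{RSS}_n=(\nu+L)(1+o_p(1))$. If $l=0$, then $\mathsf{RSS}_n=L+\nu(1+o_p(1))+O_p(1+\sqrt\nu)$.

(b) In the linear model, let $b_{\mathsf{OLS}}$ be the population bias of uncorrected OLS for $\beta_0$. Then
$$
\beta_n-\beta_0=b_{\mathsf{OLS}}\,\frac{L}{\nu+L}\,(1+o_p(1))+O_p\big((\nu+L)^{-1/2}\big).
$$

(c) In the binary models, if $n\mathsf E[T^2]=o(L)$, then $\theta_n\to_p0$, whatever the value of $\theta_0$.

By (b), the correction leaves a fraction $L/(\nu+L)$ of the OLS bias in place. If $b_{\mathsf{OLS}}$ is bounded away from zero and $\mu=o(L^2)$, any interval $\beta_n\pm O_p((\nu+L)^{-1/2})$ has coverage tending to zero. This includes the textbook interval.

Part (c) describes a causal effect masked by confounding. If $\pi=0$, $\alpha_0=0$, and $\rho_0=-\beta_0\mathsf E[V\eta]$, then $n\mathsf E[T^2]=\beta_0^2\mu$. For fixed $\beta_0\ne0$ and $\sqrt L\ll\mu\ll L$, the conventional estimator converges to zero while $\tilde\theta_n$ is consistent.

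By (a), for $l=0$ the statistic $\mathsf{RSS}_n-L$ separates normality from all alternatives with $\mu\ge\mu_n\to\infty$. For $1\ll\mu_n\le\sqrt L$, normality is therefore rejected with probability tending to one, although no uniformly consistent estimator of $\beta_0$ exists. The linear model has four distinct thresholds:

| Condition | What it delivers |
|---|---|
| $\mu\to\infty$ | Non-normality is detected ($l=0$) |
| $\mu/\sqrt{\ln\ln n}\to\infty$ | $\beta_0$ is consistently estimable |
| $\mu/\ln\ln n\to\infty$ | The conventional estimator is consistent |
| $\mu/(\ln\ln n)^2\to\infty$ | Its bias term is $o(\mu^{-1/2})$ |

## 4 Summary and Outlook

The rank-based correction has the statistical structure of an IV regression with concentration parameter $\mu$ and up to $\ln\ln n$ instruments. We obtained its minimax rate and a confidence set that attains this rate and remains valid without identification. Because $\ln\ln n$ is small in practice, the main lesson for applications is that reliability depends on $\mu$, and that inference need not rest on a normality pretest.

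The results are sharp in rate but not in constants. Sample splitting loses efficiency, the variance bound and the projection make $\mathcal C_n$ conservative, and we have not studied its finite-sample behaviour. We also maintain a normal control function and a finite-dimensional first stage. Exact constants and nonparametric first stages remain open.

## A Proofs

Put $\varepsilon=(\ln n)^{-1/2}$, so that $\varepsilon L^c\to0$ for every $c$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ free of $n$ and $P$. The Euclidean norm of an $n$-vector is $\|\cdot\|$. Uniform statements are proved along an arbitrary sequence $P_n\in\mathcal P_n$.

Dots denote derivatives of $\psi$ in $t$. In all three models, $0\le-\dot\psi\le1$, $|\ddot\psi|\lesssim1$, and $\omega$ is Lipschitz with values in $(0,1]$. With $\psi_i=\psi(Y_i,T_i)$, $h_i=-\dot\psi(Y_i,T_i)$, and $\omega_i=\omega(T_i)$,
$$
\mathsf E[\psi_i\mid X_i]=0,\quad \mathsf E[\psi_i^2\mid X_i]=\sigma^2\omega_i,\quad \mathsf E[\psi_i^4\mid X_i]\lesssim1,\quad \mathsf E[h_i\mid X_i]=\omega_i. \tag{A.1}
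$$

We treat both sets of ranks together. For $i\le n$, let the reference set $\mathcal J$ be $\{1,\dots,n\}\setminus\{i\}$ or $\mathcal H$, and let $n'$ be its size. For a fixed $b>0$ define
$$
\hat G(v)=\frac{1+\#\{j\in\mathcal J:V_j\le v\}}{n'+2},\qquad \chi(x,y)=\frac{1\{y\le x\}-\Phi(x)}{\phi(x)}1\{|x|\le x_n\},
$$
$$
e_i=\Phi^{-1}(\hat G(V_i))-\eta_i,\qquad \ell_i=\frac1{n'}\sum_{j\in\mathcal J}\chi(\eta_i,\eta_j),
$$
$$
B_i=\Phi^{-1}\big(\hat G(V_i+b/\sqrt n)\big)-\Phi^{-1}\big(\hat G(V_i-b/\sqrt n)\big).
$$
If $|\delta-\delta_0|\le b/(2M\sqrt n)$, replacing $\delta_0$ by $\delta$ moves each difference of residuals by at most $b/\sqrt n$. Hence it moves the $i$th normal score by at most $B_i$.

**Lemma A.1.** For either reference set:

(a) $n\mathsf E[(e_i-\ell_i)^2]\lesssim\varepsilon^2$, $\ n\mathsf E[e_i^4]\lesssim\varepsilon^4$, $\ n\mathsf E[e_i^2]\lesssim L$, and $n\mathsf E[\omega_ie_i^2]\lesssim K$.

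(b) $n\mathsf E[B_i^2]\lesssim1$ and $n\mathsf E[B_i^4]\lesssim\varepsilon^4$, with constants depending on $b$.

**Proof.** Let $U=G(V_i)$, $u=\min\{U,1-U\}$, $y=\Lambda^{-1}(U)$, and $w=(1+|y|)^{-1/2}$. Distinguishing $u\le n^{-1/2}$ from $u>n^{-1/2}$ gives
$$
w\lesssim\varepsilon(1+nu)^{1/8}. \tag{A.2}
$$
Let $A=\Phi^{-1}\circ\Lambda$ and $R=\Phi(1-\Phi)/\phi$, so that $A'=R\circ A$. Mills' ratio shows that $R(x)\lesssim(1+|x|)^{-1}$, that $R'(x)=1-2\Phi(x)+xR(x)$ is bounded, and that $1+|A(t)|\asymp(1+|t|)^{1/2}$. Since $1+|y|\le(1+|y+t|)(1+|t|)$,
$$
|A'(y+t)|+|A''(y+t)|\lesssim w(1+|t|),\qquad t\in\mathbb R. \tag{A.3}
$$
Let $\|\cdot\|_q$ be the $L^q$ norm given $X_i$, for any fixed $q$. A binomial $(n',p)$ variable $N$ satisfies the standard bounds
$$
\|N-n'p\|_q\lesssim(1+np)^{1/2},\qquad \|(1+N)^{-1}\|_q\lesssim(1+np)^{-1}. \tag{A.4}
$$

(a) Write $\hat U=\hat G(V_i)$ and $\Delta=\Lambda^{-1}(\hat U)-y$, so that $e_i=A(y+\Delta)-A(y)$.

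Suppose $nu\ge1$. By (A.4), $\|\hat U-U\|_q\lesssim\sqrt{u/n}$ and $\|1/(\hat U(1-\hat U))\|_q\lesssim1/u$. A Taylor expansion of $\Lambda^{-1}$ and Hölder's inequality give
$$
\|\Delta\|_q\lesssim(nu)^{-1/2},\qquad \Big\|\Delta-\frac{\hat U-U}{U(1-U)}\Big\|_q\lesssim(nu)^{-1}.
$$
Moreover, $\hat U-U=\phi(\eta_i)\ell_i+O(1/n)$ and $A'(y)=U(1-U)/\phi(\eta_i)$. By (A.3),
$$
\|e_i\|_q\lesssim w(nu)^{-1/2},\qquad \|e_i-\ell_i\|_q\lesssim w(nu)^{-1}.
$$

If $nu<1$, then $\ell_i=0$ and $\|\Delta\|_q\lesssim1+|\ln(nu)|$, so $\|e_i\|_q\lesssim w(1+|\ln(nu)|)^2$.

Since $u$ is uniform on $(0,1/2)$, integrating with (A.2) proves the first two claims. The other two follow from $n'\mathsf E[\ell_i^2\mid X_i]=\upsilon_n(\eta_i)$.

(b) For $s=\pm b/\sqrt n$ put $f_s=|\sqrt{g(\cdot+s)}-\sqrt g|$. Assumption 1(iv) gives $\int f_s^2\le Ms^2/4\lesssim1/n$. Because $|g(\cdot+s)-g|\le2f_s\sqrt g+f_s^2$,
$$
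|G(V_i+s)-G(V_i)|\lesssim I_s+\frac1n,\qquad I_s=\min\Big\{\int_{-\infty}^{V_i}f_s\sqrt g,\ \int_{V_i}^\infty f_s\sqrt g\Big\}.
$$
Cauchy–Schwarz gives $I_s\lesssim\sqrt{u/n}$. Hardy's inequality, applied to $(f_s/\sqrt g)\circ G^{-1}$ from each end of $(0,1)$, gives $\mathsf E[I_s^2/u^2]\le8\int f_s^2$. Put $p=G(V_i+b/\sqrt n)-G(V_i-b/\sqrt n)$ and $a=(1+np)/(1+nu)$. Then
$$
np\lesssim1+\sqrt{nu},\qquad a\lesssim(1+nu)^{-1/2},\qquad \mathsf E[a^2]\lesssim1/n .
$$

Let $N_-,N_0,N_+$ count the reference points below, inside, and above this window. The outer cells have probabilities $p_\pm\ge u-p$, so $1+np_\pm\gtrsim1+nu$. The increment of $\Lambda^{-1}\circ\hat G$ over the window is
$$
\ln\Big(1+\frac{N_0}{1+N_-}\Big)+\ln\Big(1+\frac{N_0}{1+N_+}\Big),
$$
whose $L^q$ norm is $\lesssim a$ by (A.4). The range of $\Lambda^{-1}\circ\hat G$ over the window contains $y+\Delta$. By (A.3), $\|B_i\|_q\lesssim wa$ if $nu\ge1$, and $\|B_i\|_q\lesssim w(1+|\ln(nu)|)$ otherwise. Since $w^4a^4\lesssim\varepsilon^4a^2$ by (A.2), integration completes the proof. $\square$

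**Lemma A.2.** Let $a_i=a(Y_i,X_i)$ be vector-valued, $\bar a^2=n\mathsf E|a_i|^2<\infty$, and $\kappa(y)=\mathsf E[a_i\chi(\eta_i,y)]$. For in-sample ranks,
$$
\mathsf E\Big|\sum_{i=1}^na_ie_i-\sum_{j=1}^n\kappa(\eta_j)\Big|\lesssim\varepsilon\bar a .
$$
For hold-out ranks the same holds with $(n/n_0)\sum_{j\in\mathcal H}\kappa(\eta_j)$. Furthermore, $\mathsf E[\kappa(\eta)]=0$, $\sup|\kappa|\lesssim\varepsilon\bar a$, and
$$
\mathsf{var}[\kappa(\eta)]\preceq\mathsf E\big[\mathsf E[a_i\mid X_i]\,\mathsf E[a_i\mid X_i]'\big].
$$
In particular, $\mathsf E|\sum_ia_ie_i|\lesssim\bar a$ in both cases.

**Proof.** By Lemma A.1(a), replacing $e_i$ by $\ell_i$ costs $O(\varepsilon\bar a)$ in $L^1$. Since $\mathsf E[\chi(x,\eta)]=0$, we have $\mathsf E[\kappa(\eta)]=0$. The variables $a_i\chi(\eta_i,\eta_j)-\kappa(\eta_j)$ have mean zero given either observation, so they are orthogonal for distinct unordered pairs $\{i,j\}$. Their sum divided by $n'$ therefore has second moment
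$$
\lesssim\mathsf E[|a_i|^2\upsilon_n(\eta_i)]\lesssim\mathsf E|a_i|^2\sup_{u\ge1/n}\frac{w^2}{u}\lesssim\varepsilon^2\bar a^2,
$$
by (A.2). Similarly, Cauchy–Schwarz gives $|\kappa(y)|^2\lesssim\mathsf E|a_i|^2\int_{1/n}^{1/2}w^2u^{-2}du\lesssim\varepsilon^2\bar a^2$.

Finally, $\kappa$ is absolutely continuous with derivative $-\mathsf E[a_i\mid\eta_i=y]1\{|y|\le x_n\}$. The variance bound follows from the Gaussian Poincaré inequality $\mathsf{var}[\varphi(\eta)]\le\mathsf E[\varphi'(\eta)^2]$ (Chernoff, 1981) and Jensen's inequality. $\square$

From now on $e_i$ and $B_i$ refer to in-sample ranks, and $e_i^\circ$ is the hold-out version of $e_i$. Let $\check e_i=\check\eta_i-\eta_i$, and let $\mathsf E_*$ be the expectation given the hold-out sample. Because $\check\delta-\delta_0=O_p(n^{-1/2})$, Lemma A.1 and Markov's inequality yield
$$
\begin{gathered}
n\mathsf E_*[(\check e_i-e_i^\circ)^2]=O_p(1),\qquad n\mathsf E_*[\check e_i^2]=O_p(L),\\
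n\mathsf E_*[\omega_i\check e_i^2]=O_p(K),\qquad n\mathsf E_*[\check e_i^4]=O_p(\varepsilon^4),
\end{gathered} \tag{A.5}
$$
$$
\|e\|=O_p(\sqrt L),\qquad \|B\|=O_p(1),\qquad \max_i(|e_i|+B_i)=O_p(\varepsilon). \tag{A.6}
$$
In the linear model, the residual vector defining $\hat\sigma$ has norm $\|E\|+O_p(\sqrt L)$. Thus $\hat\sigma^2=\sigma^2+O_p(\varepsilon)$.

Let $\Pi=n\mathsf E[WW']$ and $z_i=(\Pi^+)^{1/2}W_i$, where $\Pi^+$ is the Moore–Penrose inverse. Then $W_i=\Pi^{1/2}z_i$ almost surely, $n\mathsf E|z_i|^2\le k+2$, and $n\mathsf E|z_i|^4\lesssim\varepsilon^4$ by Assumption 2(i). Apply Chebyshev's inequality to $\sum z_iz_i'$ and $\sum h_iz_iz_i'$, and use Assumption 2(ii). Uniformly in $d\in\mathbb R^{k+2}$, with $u_i=d'W_i$ and $N^2=d'\Pi d$, this gives
$$
\|u\|^2=N^2(1+o_p(1)),\qquad \sum_ih_iu_i^2\ge N^2\Big(\frac1M-o_p(1)\Big),\qquad \max_i|u_i|=O_p(\varepsilon)N. \tag{A.7}
$$

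**Proof of Proposition 1.** Let $\Gamma=\Pi+I$ and $x_i=\Gamma^{-1/2}\check W_i$. Given the hold-out sample, $x_i$ is a fixed function of $X_i$. Since $|x_i|\le|z_i|+|\check e_i|$, we have $n\mathsf E_*|x_i|^2=O_p(L)$ and $n\mathsf E_*|x_i|^4=O_p(\varepsilon^4)$. A Taylor expansion gives
$$
\Gamma^{-1/2}S(\theta_0,\delta_0)=\sum_ix_i\psi_i-\rho_0\sum_ih_ix_ie_i+O\Big(\sum_i|x_i|e_i^2\Big),
$$
and the last term is $O_p(\varepsilon^2\sqrt L)$ by Cauchy–Schwarz. Applying Lemma A.2 conditionally with $a_i=h_ix_i$,
$$
\Gamma^{-1/2}S(\theta_0,\delta_0)=\sum_i\zeta_i+O_p(\varepsilon\sqrt L),\qquad \zeta_i=x_i\psi_i-\rho_0\kappa(\eta_i).
$$
The $\zeta_i$ are conditionally IID and centred, and their two parts are uncorrelated by (A.1). Hence
$$
n\mathsf E_*[\zeta_i\zeta_i']\preceq\Omega_0:=n\mathsf E_*[x_ix_i'(\sigma^2\omega_i+\rho_0^2\omega_i^2)],\qquad n\mathsf E_*|\zeta_i|^4=O_p(\varepsilon^2L^2).
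$$

Put $\Omega_1=\Omega_0+L^{-1}\Gamma^{-1}$. By (A.6), the Lipschitz property of $\omega$, and Chebyshev's inequality,
$$
\Gamma^{-1/2}\Omega(\theta_0,\delta_0)\Gamma^{-1/2}=\Omega_1+O_p(\varepsilon L).
$$
Assumption 2(ii) and (A.5) give, uniformly in $v$,
$$
v'\Gamma v\le2Mn\mathsf E_*[\omega_i(v'\check W_i)^2]+O_p(L)|v|^2\le O_p(L^2)\,v'\Gamma^{1/2}\Omega_1\Gamma^{1/2}v,
$$
so $\Omega_1^{-1}=O_p(L^2)$. The quadratic form in (5) at $(\theta_0,\delta_0)$ therefore equals $|\xi_n|^2+o_p(1)$, where $\xi_n=\Omega_1^{-1/2}\sum_i\zeta_i$.

The conditional variance $\Sigma_n$ of $\xi_n$ satisfies $\Sigma_n\preceq I$, and its Lyapunov sum is $O_p(\varepsilon^2L^6)=o_p(1)$. Its conditional characteristic function is thus $\exp(-t'\Sigma_nt/2)+o_p(1)$.

Assumption 1(iv) implies $\mathsf{var}[V]\ge1/M$, so Lyapunov's theorem gives $\mathsf{Wald}(\delta_0)\to_d\chi^2_l$. The pair $(\mathsf{Wald}(\delta_0),\Sigma_n)$ is tight and depends only on the hold-out sample. Along any subsequence on which it converges in distribution, say to $(\mathcal W,\Sigma)$,
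$$
|\xi_n|^2+\mathsf{Wald}(\delta_0)\to_d\xi'\Sigma\xi+\mathcal W,
$$
with $\xi\sim\mathcal N(0,I_{k+2})$ independent of $(\mathcal W,\Sigma)$. This limit is at most $|\xi|^2+\mathcal W\sim\chi^2_{k+2+l}$. The claim follows from the portmanteau theorem. $\square$

**Proof of Proposition 2.** The preceding proof shows that the expression in braces in (5) is $O_p(1)$ at $(\theta_0,\delta_0)$. Hence $\mathsf{AR}(\tilde\theta_n)=O_p(1)$. It suffices to bound $d=\theta-\theta_0$ over all $(\theta,\delta)$ with $\theta\in\Theta$ at which that expression is below a fixed constant. All stochastic orders below are uniform over these pairs.

The Wald term forces $\delta-\delta_0=O_p(n^{-1/2})$. For $b$ large, with probability arbitrarily close to one, we can therefore write $\hat\eta_i(\delta)=\eta_i+e_i+b_i$ with $|b_i|\le B_i$. Let $u_i$ and $N$ be as in (A.7), let $d_\rho=\rho-\rho_0$, and put $\check u_i=d'\check W_i=u_i+d_\rho\check e_i$. Consider
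$$
\begin{aligned}
\mathcal A&=d'[S(\theta_0,\delta_0)-S(\theta,\delta)]\\
&=\sum_i\check u_i\big[\psi(Y_i,T_i+\rho_0e_i)-\psi(Y_i,T_i+u_i+\rho e_i+\rho b_i)\big].
\end{aligned}
$$
By Cauchy–Schwarz,
$$
|\mathcal A|\le O_p(1)\,\big(d'\Omega(\theta_0,\delta_0)d+d'\Omega(\theta,\delta)d\big)^{1/2}. \tag{A.8}
$$

*Case $N>L$.* Here $\|\check u\|=O_p(N)$, so (A.8) gives $\mathcal A=O_p(N)$. Since $\psi$ is Lipschitz, (A.5)–(A.7) also give
$$
\mathcal A=\sum_iu_i[\psi_i-\psi(Y_i,T_i+u_i)]+O_p(N\sqrt L).
$$
As $\psi$ is decreasing, the sum does not increase if the shift $u_i$ inside $\psi$ is shrunk to $u_iL/N$. The shrunken shifts are uniformly $O_p(\varepsilon L)$. A Taylor expansion and (A.7) then give $\mathcal A\ge LN(1/M-o_p(1))$. Because $L\to\infty$, with probability tending to one no pair falls into this case.

*Case $N\le L$.* Put $s=N+|d|\sqrt K$. All arguments of $\psi$ and $\omega$ are now within $O_p(\varepsilon L)$ of $T_i$. By (A.5) and (A.7),
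$$
\|\check u\|=O_p(s\sqrt L),\qquad \sum_i(\omega_i+h_i)\check u_i^2=O_p(s^2).
$$
Since $\omega$ is Lipschitz, both quadratic forms in (A.8) are $O_p(s^2)$, and so $\mathcal A=O_p(s)$.

The two arguments of $\psi$ in $\mathcal A$ differ by $u_i+d_\rho e_i+\rho b_i$, a vector of norm $O_p(L)$. The mean-value theorem gives
$$
\mathcal A=\sum_ih_iu_i^2+d_\rho\sum_ih_iu_i(\check e_i+e_i)+d_\rho^2\sum_ih_i\check e_ie_i+\rho\sum_ih_i\check u_ib_i+O_p(\varepsilon L^{5/2}s).
$$
Recall that $|d|\le2M$. We bound the last three sums.

- Lemma A.2 with $a_i=h_iz_i$ gives $\sum h_iz_ie_i=O_p(1)$ and $\sum h_iz_ie_i^\circ=O_p(1)$. Cauchy–Schwarz and (A.5) give $\sum h_iz_i(\check e_i-e_i^\circ)=O_p(1)$. The second term is therefore $O_p(N)$.
- Lemma A.2, applied given the hold-out sample with $a_i=h_i\check e_i$, gives $\sum h_i\check e_ie_i=O_p(\sqrt K)$. The third term is $O_p(|d|\sqrt K)$. This is where the split matters, because $\sum h_ie_i^2$ can be of order $K$.
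- The fourth term is at most $M(\sum h_i\check u_i^2)^{1/2}\|B\|=O_p(s)$ in absolute value.

With (A.7), we conclude that
$$
N^2\le O_p(1)\,(N+|d|\sqrt K). \tag{A.9}
$$

By (3), $N^2\ge\mu(\beta-\beta_0)^2$. The second moment matrix of $(Z',\eta)'$ is uniformly nonsingular and $\mathsf E[D^2]\lesssim1$, so $|d|\lesssim N/\sqrt n+|\beta-\beta_0|$. As $\mu\lesssim n$, it follows that $N^2\gtrsim\mu|d|^2$. By (A.9), either $N=O_p(1)$ and $|d|=O_p(\mu^{-1/2})$, or $N^2=O_p(|d|\sqrt K)$ and $|d|=O_p(\sqrt K/\mu)$. Together with $|d|\le2M$, this proves the claim. $\square$

**Proof of Proposition 3.** Fix a law of $Z$ compatible with Assumption 1, set $\delta_0=0$, and take $E\sim\mathcal N(0,1)$ in the linear model. Constants in this proof do not depend on $M$.

*Step 1: Construction.* Let $J=\lfloor\exp(K_n/k_0)\rfloor$ if $\mu_n\le K_n$, and $J=1$ otherwise. For $k_0\ge2$ we have $J\lesssim\sqrt{\ln n}$. For $j\le J$, let $I_j=[\sqrt j,\sqrt{j+1})$ have length $w_j$ and standard normal probability $p_j$. Then $\sum_jw_j^2\asymp\ln(1+J)$ and $p_j\ge p_J=n^{-o(1)}$.

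Fix a smooth function $\varphi\not\equiv0$ supported in $(0,1)$ with $|\varphi|,|\varphi'|,|\varphi''|\le1$. For signs $\xi\in\{-1,1\}^J$ define
$$
s_\xi(v)=\sum_{j=1}^J\xi_ja_jw_j\,\varphi\Big(\frac{v-\sqrt j}{w_j}\Big),\qquad a_j^2=\frac\lambda{np_j},\qquad \lambda=\frac{C_1\mu_n}{\ln(1+J)},
$$
with $C_1$ chosen below. For $c$ small and $n$ large, $a_j\le w_j<1/2$ for all $j$. Thus $|s_\xi|\le1$, $|s_\xi'|\le1/2$, and $|s_\xi''|\le1$.

Let $D$ be independent of $Z$ with cdf $\Phi(v+s_\xi(v))$. Put $V=D-\mathsf E[D]$, so that $\eta=D+s_\xi(D)$. Each cell $I_j$ has probability $p_j$, whatever $\xi$ is. On $I_j$ the density $g_\xi$ of $D$ depends only on $\xi_j$. Since $|vs_\xi(v)|\le a_j$ there, $g_\xi\asymp\phi$ and
$$
g_\xi(v)/\phi(v)=(1+s_\xi'(v))\exp\big(-vs_\xi(v)-s_\xi(v)^2/2\big)=1+O(a_j). \tag{A.10}
$$
Because $\phi$ varies by a factor of at most $\sqrt e$ on each cell,
$$
n\mathsf E[s_\xi(D)^2]\asymp n\sum_jp_ja_j^2w_j^2\asymp\lambda\ln(1+J)=C_1\mu_n .
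$$

Let $\beta_*=(J+1)^{-1/2}$ and $0<t\le1$. With $\alpha_0=0$, we compare
$$
H_0:(\beta_0,\rho_0)=(\beta_*,0)\qquad\text{and}\qquad H_1:(\beta_0,\rho_0)=(\beta_*-t,t).
$$
The respective indices are $\beta_*D$ and $\beta_*D+ts_\xi(D)$.

*Step 2: These processes belong to $\mathcal P_n(\mu_n,K_n)$.* The bounds on $s_\xi$ and its derivatives give Assumption 1 for large $M$. Write $v'W=x'X+v_\rho s_\xi(D)$ with $x=(v_\alpha',v_\beta+v_\rho)'$. On $\{|D|\le1\}$, $s_\xi$ vanishes and $D$ has density $\phi$, so $\mathsf E[(v'W)^21\{|D|\le1\}]\gtrsim|x|^2$. The triangle inequality then gives
$$
\mathsf E\big[(v'W)^21\{|D|\le\sqrt{J+1}\}\big]\asymp|x|^2+v_\rho^2\,\mathsf E[s_\xi(D)^2]\asymp\mathsf E[(v'W)^2]. \tag{A.11}
$$
On this event $|T|\le2$, which proves Assumption 2(ii). Since $\sup s_\xi^2\lesssim\mathsf E[s_\xi(D)^2]/p_J$, we also have $\mathsf E[(v'W)^4]\lesssim(\mathsf E[(v'W)^2])^2/p_J$. This proves Assumption 2(i).

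Taking $v_\beta=1$ in (A.11) gives $\mu\gtrsim n\mathsf E[s_\xi(D)^2]$, so $\mu\ge\mu_n$ for large $C_1$. In the binary models $\omega(T)\lesssim e^{-|T|}\lesssim e^{-\beta_*|\eta|}$, whence
$$
K\lesssim1+\int\frac{e^{-\beta_*|x|}}{1+|x|}dx\lesssim\ln(1+J)\le\frac{2K_n}{k_0}.
$$
So $K\le K_n$ for large $k_0$. In the linear model $K=L=K_n$.

*Step 3: The hypotheses are close.* Draw $\xi$ uniformly, and let $\bar P_0,\bar P_1$ be the resulting laws of the whole sample. The regressors have the same law under both. Given the regressors, the signs are independent, with means $m_j$, say.

Let $N_j$ count the observations in $I_j$, and let $g_\pm$ be their joint density given $N_j$ and $\xi_j=\pm1$. Then $m_j=(g_+-g_-)/(g_++g_-)$. Subadditivity of the squared Hellinger distance and (A.10) give
$$
\mathsf E[m_j^2\mid N_j]=\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\le\int(\sqrt{g_+}-\sqrt{g_-})^2\lesssim N_ja_j^2. \tag{A.12}
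$$

Given the regressors, outcomes in different cells are independent under both laws, and outcomes outside the cells have the same law. Hence $\mathsf{KL}(\bar P_1,\bar P_0)=\sum_j\mathsf E[\mathsf{KL}_j]$, where $\mathsf{KL}_j$ is the conditional Kullback–Leibler divergence in cell $j$.

For $D_i\in I_j$, put $q_i(\xi_j)=ts_\xi(D_i)$ in the linear model and
$$
q_i(\xi_j)=\frac{F(\beta_*D_i+ts_\xi(D_i))-F(\beta_*D_i)}{\sqrt{F(\beta_*D_i)(1-F(\beta_*D_i))}}
$$
in the binary models. Since $|\beta_*D_i|\le1$,
$$
|q_i(\pm1)|\lesssim ta_jw_j,\qquad |q_i(1)+q_i(-1)|\lesssim(ta_jw_j)^2. \tag{A.13}
$$
Under $H_0$, the product of the likelihood ratios of $Y_i$ for two signs $\xi_j,\xi_j^*$ has mean $1+q_i(\xi_j)q_i(\xi_j^*)$ in the binary models and $\exp(q_i(\xi_j)q_i(\xi_j^*))$ in the linear model. A divergence is at most the logarithm of the second moment of the likelihood ratio, so
$$
\mathsf{KL}_j\le\ln\mathsf E_\xi\exp\Big(\sum_{i:D_i\in I_j}q_i(\xi_j)q_i(\xi_j^*)\Big),
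$$
where $\mathsf E_\xi$ averages over two independent signs with mean $m_j$.

Put $\Xi_j=N_jt^2a_j^2w_j^2$. By (A.13), the exponent is $O(\Xi_j)$, and its mean is $\sum_i(\mathsf E_\xi q_i)^2\lesssim m_j^2\Xi_j+\Xi_j^2$. Hoeffding's lemma gives
$$
\mathsf{KL}_j\lesssim\min\{\Xi_j,\ m_j^2\Xi_j+\Xi_j^2\}.
$$
Using (A.12) and $\mathsf E[N_j^2]\lesssim(np_j)^2$,
$$
\mathsf{KL}(\bar P_1,\bar P_0)\lesssim t^2\min\{\lambda,\lambda^2\}\sum_jw_j^2\lesssim t^2\min\Big\{\mu_n,\frac{\mu_n^2}{\ln(1+J)}\Big\}\lesssim\frac{t^2\mu_n^2}{\mu_n+K_n},
$$
where the last step uses the choice of $J$.

*Step 4: Conclusion.* Let $t$ be a small constant multiple of $r(\mu_n,K_n)$. By Pinsker's inequality, $\bar P_0$ and $\bar P_1$ are within $0.1$ in total variation. Under one of them, any estimator errs by at least $t/2$ with probability at least $0.45$. Under $\bar P_0$, any valid confidence set contains both $\beta_*$ and $\beta_*-t$ with probability at least $0.9-2\tau$. Each bound holds for at least one component of the mixture. $\square$

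**Proof of Proposition 4.** We use the following known result (del Barrio et al., 2005, Theorem 4.6; see Berthet and Fort, 2020, Eq. (1)). If $\Phi_n$ is the empirical cdf of $n$ standard normal variables, then $nd_2^2(\Phi_n,\Phi)-\mathsf E[\upsilon_n(\eta)]$ converges in distribution.

Let $q_n(U)=\Phi^{-1}(\lceil nU\rceil/(n+1))$. By (A.3), $|q_n(U)-\Phi^{-1}(U)|$ obeys the bounds obtained for $\|e_i-\ell_i\|_q$ in Lemma A.1. Thus $n\int_0^1(q_n-\Phi^{-1})^2\lesssim\varepsilon^2$. Since $\|e\|^2=n\int_0^1(q_n-\Phi_n^{-1})^2$, the triangle inequality gives $\|e\|^2=L+O_p(1)$.

Write $\hat\eta_i(\delta_n)=\eta_i+\bar e_i$. By (A.6), $\|\bar e-e\|=O_p(1)$ and $\max_i|\bar e_i|=O_p(\varepsilon)$. Hence $\|\bar e\|^2=L+O_p(\sqrt L)$. If $l=0$, then $\bar e=e$.

(a) Let $\eta=\lambda'X+\eta^\perp$ be the population projection. Here $|\lambda|\lesssim1$, because $\mathsf E[XX']$ is uniformly nonsingular. Computing the determinant of the covariance matrix of $(D,\eta)$, net of $Z$, in two ways shows that $n\mathsf E[(\eta^\perp)^2]=\nu$.

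By (A.7), $\|\eta^\perp\|^2=\nu(1+o_p(1))$. Lemma A.2 and Cauchy–Schwarz give $\sum\eta_i^\perp\bar e_i=O_p(\sqrt\nu)$ and $\sum X_i\bar e_i=O_p(\sqrt n)$. Also $\sum X_i\eta_i^\perp=O_p(\sqrt n)$. The sample projections of $\eta^\perp$ and $\bar e$ on $X$ therefore have norm $O_p(1)$, and
$$
\mathsf{RSS}_n=\|\eta^\perp+\bar e\|^2+O_p(1)=\nu(1+o_p(1))+\|\bar e\|^2+O_p(1+\sqrt\nu).
$$

(b) Let $\hat\eta^\perp$ be the residual vector defining $\mathsf{RSS}_n$. The same bounds give $\sum\hat\eta_i^\perp\bar e_i=L+O_p(\sqrt{\nu+L})$. By the Frisch–Waugh theorem,
$$
\rho_n-\rho_0=\frac{\sum_i\hat\eta_i^\perp(E_i-\rho_0\bar e_i)}{\mathsf{RSS}_n}=-\frac{\rho_0L}{\nu+L}(1+o_p(1))+O_p\big((\nu+L)^{-1/2}\big).
$$
The coefficients from regressing $Y$ and $\hat\eta(\delta_n)$ on $X$ are within $O_p(n^{-1/2})$ of $(\alpha_0',\beta_0)'+\rho_0\lambda$ and $\lambda$, respectively. With $\lambda_D$ the last entry of $\lambda$, this gives $\beta_n-\beta_0=-\lambda_D(\rho_n-\rho_0)+O_p(n^{-1/2})$. The claim follows from $b_{\mathsf{OLS}}=\rho_0\lambda_D$ and $\nu\le n$.

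(c) Let $\hat W$ be the matrix with rows $\hat W_i(\delta_n)'$. By (a) and its proof, with probability tending to one, $\|\hat W\theta\|^2\gtrsim L|\theta|^2$ for all $\theta$. Choose $R_n$ with $1+n\mathsf E[T^2]\ll R_n^2\ll L$. On the ellipsoid $\|\hat W\theta\|=R_n$ we have $|\theta|=o_p(1)$, and (A.7) gives $\max_i|\hat W_i'\theta|=O_p(\varepsilon\sqrt L)$.

Since $-\dot\psi(y,0)=\omega(0)$ for $y\in\{0,1\}$, the log-likelihood at such a $\theta$ minus its value at zero is
$$
\sum_i\hat W_i'\theta\,\psi(Y_i,0)-\big(\omega(0)/2+o_p(1)\big)R_n^2 .
$$
Given the regressors, the $\psi(Y_i,0)$ are independent and bounded, with means $O(|T_i|)$. Their projection on the columns of $\hat W$ thus has norm $O_p(1+\|T\|)=o_p(R_n)$. With probability tending to one, the display is negative on the whole ellipsoid. By concavity $\theta_n$ lies inside it, so $|\theta_n|\lesssim R_n/\sqrt L\to0$. $\square$
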